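\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pu}{\operatorname{Pu}}

\begin{document}

\begin{center}
    \begin{Large} An Abel--Ruffini theorem for local or invertible retractions on implicitly defined manifolds\end{Large}\\[2mm]
    Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
    Retractions on the usual matrix manifolds are given by formulas, whereas retractions on implicitly defined manifolds are computed by iteration. We prove that for broad classes of retractions this difference cannot be removed. A formula receives the coefficients of $m$ equations of degree $d$, a point and a tangent vector. It may use arithmetic, case distinctions, radicals, exponentials and logarithms in a bounded range, and roots of polynomials of degree at most $k$. Suppose it gives a retraction for all systems near a linear one. Suppose also that the retraction is continuous in the input and depends only on the manifold near the base point, or else that its inverse has a formula of the same kind. Then $k\ge \max\{d-2,\ d^{\lfloor (m-1)/2\rfloor}-1\}$, provided this number is at least $5$. On the other hand, $k=d^m$ suffices.

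    For hypersurfaces of degree $d\ge n+5$ in $\R^n$, we show that formulas for a retraction and its inverse need $k\ge d-n$, even on an arbitrarily small open set of inputs. The proofs combine Abel's addition theorem with Galois theory on a degenerate hypersurface.
\end{abstract}

\section{Introduction}\label{introduction}

Our setting is Riemannian optimization on a manifold $\M=g^{-1}(0)\subset\R^n$ cut out by polynomials. Each step of an algorithm begins with a point $p\in\M$ and a tangent vector $v$, and calls a \textit{retraction} to obtain a point $R_p(v)\in\M$ that agrees with $p+v$ to first order \cite{AMS,Boumal}. On the familiar matrix manifolds this call is a formula involving a square root, a QR factorization or a singular value decomposition. For general equations no such formula is known. This led Heaton and Himmelmann \cite{HH} to compute the Euclidean distance retraction by homotopy continuation, a method since applied to geometric constraint systems \cite{AH}. Other general constructions use Newton's method \cite{Zhang} or alternating projections \cite{CHH}. All of them are limits of iterations.

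Has a formula simply been overlooked? For one prescribed retraction, such as the closest point map, this is a question about the Galois group of a known system of critical equations (compare \cite{Bajaj,DHOST}). But an optimization algorithm is content with \textit{any} retraction, and two things work in favor of someone searching for a formula. There are more unknowns than equations, so additional equations can be chosen to make the system as easy as possible. Moreover, one exact solution, namely $p$, is part of the input. Both advantages are real. For instance, the lines through $p$ reduce a plane quintic to an equation of degree four.

The question has a classical relative. Answering Enriques, Zariski \cite{Zariski} proved that a curve of genus greater than $6$ with general moduli has no rational function $t$ in terms of which its coordinates are expressible by radicals. He conjectured that this remains true for parametrizations in which $t$ is a multivalued function of the point. Pirola and Schlesinger \cite{PS} showed that the two notions differ, and to our knowledge the conjecture is open. Constructions of radical parametrizations are studied in \cite{SS,SSS}. Closer to our method, P\'al \cite{Pal} found curves that have no point at all in any solvable extension of their field of definition. His curves degenerate to configurations that are permuted by a nonsolvable Galois group. This obstruction alone says nothing about retractions, because our manifolds come with the point $p$.

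We borrow P\'al's degenerations and add a second argument. A plane curve degenerates to a line through $p$ together with many conjugate lines. A formula has several branches, and in the limit Galois theory confines all of them to the line through $p$. As the step length varies, one branch runs along that line and crosses one of the conjugate lines. Abel's addition theorem then forces other branches to cross all the remaining ones at the same moment. Thus the formula finds all roots of a polynomial from a single root, which is impossible.

In Section \ref{section:formula} we define formulas of degree $k$. They may use radicals, elementary functions, case distinctions and roots of polynomials of degree at most $k$, and hence also spectral decompositions of $k\times k$ matrices. Theorem \ref{thm:main} concerns formulas that are valid for all systems of $m$ equations of degree $d$ near a linear system. It covers continuous retractions that depend only on $\M$ near $p$, if exponentials and logarithms are used in a bounded range. It also covers all retractions whose inverse has a formula of degree $k$. For both classes it gives
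\[
k\ \ge\ \max\{d-2,\ d^{\lfloor (m-1)/2\rfloor}-1\}
\]
whenever the right side is at least $5$. Degree $d^m$ is attainable. So for one equation the bound is within two of the truth, and for many quadrics the necessary degree grows exponentially. In Section \ref{section:generic} we prove Theorem \ref{thm:generic}, which gives $k\ge d-n$ for invertible formulas on hypersurfaces of degree $d\ge n+5$, on any open set of inputs. Section \ref{section:statistics} treats statistical models, and Section \ref{section:questions} lists what remains open. As in the Abel--Ruffini theorem, the results concern exact formulas in which the coefficients are variables.

\section{Retractions by Formula}\label{section:formula}

Fix $n>m\ge1$ and $d\ge2$. An \textit{input} is a triple $(g,p,v)$, where $g:\R^n\to\R^m$ is a polynomial map of degree at most $d$, the point $p$ satisfies $g(p)=0$ and $\operatorname{rank} dg_p=m$, and $v\in\ker dg_p$. The inputs form a real analytic manifold. Let $g^0$ be the projection onto the last $m$ coordinates. We ask only for short steps on manifolds that are almost flat near the base point.

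\begin{definition}\label{def:rule}
A \emph{retraction rule} is a map $R$ to $\R^n$, defined on all inputs in some neighborhood of $(g^0,0,0)$, such that $g(R(g,p,v))=0$, the map $v\mapsto R(g,p,v)$ is smooth, and $R(g,p,v)=p+v+O(|v|^2)$. The rule is called
\begin{enumerate}
    \item \emph{local} if, whenever $g$ and $\tilde g$ have the same zero set near $p$, we have $R(g,p,v)=R(\tilde g,p,v)$ for all sufficiently small $v$;
    \item \emph{straight} if $R(g,p,v)=p+v$ whenever the line $p+\R v$ lies in $g^{-1}(0)$.
\end{enumerate}
Continuity of a rule always means joint continuity in $(g,p,v)$.
\end{definition}

\begin{definition}\label{def:formula}
A \emph{formula of degree} $k\ge1$ is a finite computation tree with real inputs and complex registers. Each step does one of the following.
\begin{enumerate}
    \item It loads a complex constant, or applies $+,-,\times,\div$ or complex conjugation.
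    \item It lists, in lexicographic order, the roots of a monic polynomial whose coefficients have been computed. The polynomial must have degree at most $k$, or be a binomial $z^r-a$ of any degree.
    \item It applies $\exp$ or the principal branch of $\log$.
    \item It branches on whether the real part of a register is positive, zero or negative.
\end{enumerate}
The formula is \emph{bounded} if the arguments of $\exp$ and the values of $\log$ remain bounded on its domain. A rule $R$ is \emph{invertible in degree} $k$ if some formula of degree $k$ computes $v$ from $(g,p,R(g,p,v))$.
\end{definition}

There is no limit on the length of a formula, and boundedness places no restriction on divisions or roots.

\begin{example}\label{example:matrices}
Matrix inversion and the QR and Cholesky factorizations are formulas of degree $1$, for matrices of any size. Eigenvalue and singular value decompositions of $k\times k$ matrices are formulas of degree $k$. The same is true of the polar decomposition and the matrix exponential.
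\end{example}

\begin{example}
The Euclidean distance retraction of \cite{AM,HH} and the Riemannian exponential map are continuous, local and straight. The limit of Newton's method started at $p+v$ \cite{Zhang} depends on the choice of equations, but it is continuous and straight.
\end{example}

\begin{example}\label{example:orthographic}
The orthographic retraction \cite{AM} is $p+v+dg_p^T\lambda$, where $\lambda\in\R^m$ is the unique small solution of $g(p+v+dg_p^T\lambda)=0$. It is continuous, local and straight, and an orthogonal projection inverts it. The solution $\lambda$ is nonsingular, and by B\'ezout's theorem there are at most $d^m$ nonsingular solutions. Elimination with finitely many case distinctions gives a polynomial of degree at most $d^m$ for each of their coordinates, and sign tests select the smallest real solution. So this rule has a formula of degree $d^m$ that uses neither $\exp$ nor $\log$.
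\end{example}

\subsection{The algebra of formulas}

All fields below contain $\C$. For a field $F$, let $F^{[k]}$ be the smallest subfield of $\overline F$ that contains $F$ and over which all binomials and all polynomials of degree at most $k$ split. It is normal over $F$. We write $\Pu_s(F)=\bigcup_\nu F((s^{1/\nu}))$ for the field of Puiseux series, which is algebraically closed if $F$ is. The three lemmas of this subsection collect classical facts in the form we need. See \cite{Khovanskii} for background on the first two and \cite{Griffiths} for the third.

\begin{lemma}\label{lemma:galois}
\begin{enumerate}
    \item[(i)] Let $N\ge5$ and $N>k$. If a polynomial of degree $N$ has Galois group $S_N$ over $F$, then its Galois group over $F^{[k]}$ contains $A_N$. In particular it has no root in $F^{[k]}$.
    \item[(ii)] A root of a binomial, or of a polynomial of degree at most $k$, over $F((s^{1/\nu}))$ lies in $\Pu_s(F')$, where $F'$ arises from $F$ by an extension of degree at most $k$ followed by a radical. Consequently $\Pu_s(F^{[k]})^{[k]}=\Pu_s(F^{[k]})$.
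\end{enumerate}
\end{lemma}

\begin{proof}
(i) The field $F^{[k]}$ is a directed union of towers of Galois extensions whose groups are cyclic or subgroups of $S_k$. Each step replaces the Galois group of our polynomial by a normal subgroup, and the quotient is cyclic or has order at most $k!<N!/2$. The only normal subgroup of $A_N$ or $S_N$ that does not contain $A_N$ is trivial. Hence $A_N$ survives every step.

(ii) For a binomial, take a root of the leading coefficient and use the binomial series. An extension of $F((s^{1/\nu}))$ of degree at most $k$ has a residue field $F_1$ of degree at most $k$ over $F$. In characteristic zero it is generated over $F_1((s^{1/\nu}))$ by $(\lambda s^{1/\nu})^{1/r}$ for some $\lambda\in F_1$ and $r\ge1$. Take $F'=F_1(\lambda^{1/r})$.
\end{proof}

By a \textit{function} on a connected open set $U$ we mean a quotient of complex-valued real analytic functions. To \textit{shrink} $U$ is to pass to a nonempty connected open subset. A field of functions is \textit{$k$-elementary} over a subfield $F$ if it is reached from $F$ in finitely many steps, each adjoining a radical, a root of a polynomial of degree at most $k$, an exponential or a logarithm.

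\begin{lemma}\label{lemma:formulas}
\begin{enumerate}
    \item[(i)] Let $F$ be closed under the partial derivatives of some coordinate system on $U$, and let $E$ be $k$-elementary over $F$. Then $E$ is closed under these derivatives. There is a tuple $\theta$ in $E$, algebraically independent over $F$, such that $E$ is finite over $F(\theta)$ and $E\subset F(\theta)^{[k]}$.
    \item[(ii)] Evaluate a formula of degree $k$ on real-valued analytic functions on $U$ that lie in a field $F$ stable under conjugation. After shrinking $U$, the computation follows a single path. The registers and their conjugates are analytic and generate a field $E$ that is $k$-elementary over $F$.
    \item[(iii)] Suppose the formula is bounded, and is evaluated on real polynomials in $(u,s)\in U\times(0,\epsilon)$. After shrinking $U$ and decreasing $\epsilon$, statement (ii) holds on $U\times(0,\epsilon)$ with $F=\C(u,s)$, and the registers are convergent Puiseux series in $s$. Expansion embeds $E$ in $\Pu_s(\Lambda_0)$ for a field $\Lambda_0$ of functions on $U$ that is $k$-elementary over $\C(u)$.
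\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every step preserves closure under derivatives. If $e^w$ is algebraic of degree $r$ over the preceding field, its norm $a$ satisfies $da/a=r\,dw$. Then $e^{rw}/a$ is constant, so $e^w$ is a radical. If $\log w$ is algebraic, taking its trace shows in the same way that it lies in the preceding field. Let $\theta$ consist of the elements adjoined in the transcendental steps, and adjoin these first.

(ii) Proceed step by step. After shrinking, a real analytic function has constant sign, and the roots of a monic polynomial with analytic coefficients are analytic and have a constant order. The conjugate of each step is a step of the same kind.

(iii) We show by induction that each register is a power of $s$ times a function analytic in $(u,s^{1/\nu})$ near $U\times\{0\}$, and that all coefficients lie in one $k$-elementary field. After shrinking, the leading coefficient of any given nonzero series has no zero and dominates the series for $0<s<\epsilon$. This handles divisions, sign tests and the ordering of roots. For conjugation, adjoin the conjugate tower.

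For roots, shrink until the discriminant of the squarefree part of the polynomial is a power of $s$ times a unit. By Puiseux's theorem with parameters, the roots are then series of the required form. By Lemma \ref{lemma:galois}(ii), their coefficients lie in a finite tower of permitted algebraic steps, and after shrinking this tower consists of functions. Finally, by boundedness, the argument of $\exp$ has no negative powers of $s$, and the argument of $\log$ has order zero. If $w_0$ is its constant term, it suffices to adjoin $e^{w_0}$ or $\log w_0$, respectively.
\end{proof}

\begin{lemma}[Abel's theorem]\label{lemma:abel}
Let $X$ be a smooth projective variety over a field $K$, and let $\omega$ be a regular $e$-form on $X$ with $e\ge1$. Let $E$ be a finite Galois extension, with group $G$, of a rational function field $K(t_1,\dots,t_r)$. Then every $q\in X(E)$ satisfies
\[
\sum_{\sigma\in G}(\sigma q)^*\omega=0\qquad\text{in }\Omega^e_{E/K}.
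\]
\end{lemma}

\begin{proof}
The sum is invariant under $G$, so it is a rational form on $\PP^r_K$. Consider a prime divisor of $\PP^r_K$ and a valuation ring of $E$ above it. Since $X$ is projective, each $\sigma q$ extends to this ring, so the sum is regular there. In characteristic zero, a form with a pole along the divisor still has a pole after a finite extension. Hence the sum is regular on $\PP^r_K$, and therefore zero.
\end{proof}

\subsection{Degenerating curves and the lower bound}

\textbf{Two families of curves.} Let $b,c,s$ be indeterminates, put $K=\C(b,c,s)$, and let $N\ge6$. The trinomial
\[
P(x)=1+bx+cx^N=\prod_{i=1}^N(1-x/x_i)
\]
has Galois group $S_N$ over $L(b,c)$, for any field $L$ over which $b,c$ are independent. Indeed, the monodromy of $x\mapsto c=-(1+bx)/x^N$ contains an $N$-cycle, an $(N-1)$-cycle and a transposition. We consider the curve $\Gamma$ over $K$ with equation
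\begin{equation}\label{eqn:curve}
    f(x,y)=y\,Q(x,y)-sx^2=0
\end{equation}
in a projective surface $\Sigma$, for either of two choices:
\begin{align*}
    \text{(I)}\quad & Q=\prod_{i=1}^N\Bigl(1-\frac{x}{x_i}+\frac{y}{x_i^2}\Bigr), &&\Sigma=\PP^2,\\
    \text{(II)}\quad & Q=P(x)\,(1+by+cy^{N-1}), &&\Sigma=\PP^1\times\PP^1.
\end{align*}
The $1/x_i$ are the roots of the monic polynomial $a^N+ba^{N-1}+c$. So in both cases $Q\in\mathbb Z[b,c,x,y]$, and $Q(x,0)=P(x)$. The curve has degree $N+1$ in case (I) and bidegree $(N,N)$ in case (II).

The fiber $\Gamma_0$ at $s=0$ is a union of distinct lines, one of which is $y=0$. Its singular points are the points $(x_i,0)$, together with $(x_i+x_j,x_ix_j)$ for $i\ne j$ in case (I), and further affine points with $x=x_i$ in case (II). We have $x_i+x_j\neq0$, since otherwise all such sums would vanish by double transitivity. The base points of the pencil (\ref{eqn:curve}) lie on $x=0$ or at infinity, so $\Gamma_0$ is smooth at each of them. By Bertini's theorem, $\Gamma$ is smooth.

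For $0\le j\le N-2$, the form $x^j\,dx\wedge dy/f$ has no pole on $\Sigma$ except along the curve. Its residue is, up to sign,
\[
\omega_j=x^j\,dx/f_y .
\]
Thus $\omega_j$ is regular on $\Gamma$, and extends to a regular relative form of the family near every smooth point of $\Gamma_0$. On the component $y=0$ it becomes $x^j\,dx/P(x)$.

\textbf{The obstruction.} The next lemma is the core of the argument. It says that points which can be reached by a formula cannot satisfy the relations of Lemma \ref{lemma:abel}, if one of them has a nonconstant limit that is independent of $b$ and $c$.

\begin{lemma}\label{lemma:obstruction}
Assume $N-1\ge5$ and $N-1>k$. Let $L$ be a field over which $b,c$ are independent, let $\rho\in L\setminus\C$, and put $\Lambda=L(b,c)^{[k]}$. Let $q_1,\dots,q_r$ be points of $\Gamma$ over $\Pu_s(\Lambda)$, and suppose that $q_1$ specializes to $(\rho,0)$ at $s=0$. Then for some $j$ we have $\sum_i q_i^*\omega_j\neq0$ in $\Omega^1_{\Pu_s(\Lambda)/K}$.
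\end{lemma}

\begin{proof}
Suppose all these sums vanish. Each $q_i$ specializes to a point $\bar q_i\in\Gamma_0(\Lambda)$.

First we locate these points. The projective curve $Q=0$ has no point over $\Lambda$. In case (I), such a point would make some $1/x_i$ a root of a nonzero polynomial of degree at most two over $\Lambda$, and so $x_i\in\Lambda$. In case (II), it would give a root in $\Lambda$ of $P$ or of the trinomial of degree $N-1$. Lemma \ref{lemma:galois}(i) excludes each possibility. Therefore $\bar q_i=(\xi_i,0)$ is a smooth point of $\Gamma_0$, where $\xi_i\in\Lambda\cup\{\infty\}$ is not a root of $P$, and $\xi_1=\rho$.

Next we pass to the limit in the relations. Let $\partial$ be a derivation of $\Lambda$ over $\C(b,c)$. Acting on coefficients, it gives a derivation of $\Pu_s(\Lambda)$ over $K$ that commutes with setting $s=0$. Evaluating the relations on it and setting $s=0$ gives
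\[
\sum_{\xi_i\ne\infty}\frac{\xi_i^{\,j}\,\partial\xi_i}{P(\xi_i)}=0,\qquad 0\le j\le N-2.
\]
Points with $\xi_i=\infty$ contribute nothing, since $x^j\,dx/P(x)$ is regular at infinity. For any two distinct roots $x',x''$ of $P$, the polynomial $P(x)\bigl(\frac1{x-x'}-\frac1{x-x''}\bigr)$ has degree $N-2$. Hence
\begin{equation}\label{eqn:product}
    W(x',x'')=\prod_{\xi_i\ne\infty}\frac{\xi_i-x'}{\xi_i-x''}
\end{equation}
is annihilated by every such $\partial$. So it is a nonzero element algebraic over $\C(b,c)$.

Finally we let $\rho$ approach the root $x_1$. Extend $\rho$ to a transcendence basis $(\rho,\theta)$ of $L$ over $\C$. Let $C_1$ be the algebraic closure of $\C(x_1,\theta)$, and put $F_1=C_1(b)$. Then $b$ is transcendental over $C_1$, and $c=-(1+bx_1)/x_1^N$ lies in $F_1$. With a new variable $\tau$, the substitution
\[
\rho\mapsto x_1+\tau,\qquad \theta\mapsto\theta
\]
extends to an embedding of $L$ in the algebraically closed field $\Pu_\tau(C_1)$. The elements $x_1+\tau,\theta,b,c$ are algebraically independent. So this embedding extends to $L(b,c)\to\Pu_\tau(F_1)$, fixing $b$ and $c$, and further to $\phi:\overline\Lambda\to\Pu_\tau(\overline{F_1})$. The map $\phi$ permutes the roots of $P$. By Lemma \ref{lemma:galois}(ii), it sends $\Lambda$ into $\Pu_\tau(F_1^{[k]})$.

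Apply $\phi$ to (\ref{eqn:product}) for the appropriate pair of roots. We find that
\[
\prod_{\xi_i\neq\infty}\frac{\phi(\xi_i)-x_1}{\phi(\xi_i)-x_2}
\]
has order zero in $\tau$. Its first factor has order one, so another factor has negative order. For that factor, $\phi(\xi_i)$ has constant term $x_2$. We conclude that
\begin{equation}\label{eqn:secondroot}
    x_2\in F_1^{[k]}.
\end{equation}

Now put $z=x/x_1$ and $\beta=bx_1$, so that $P=1+\beta z-(1+\beta)z^N$. The polynomial $P/(1-z)$ has Galois group $S_{N-1}$ over $\C(b,c,x_1)=\C(x_1,\beta)$, and hence over $\C(\beta)$. Since $\C$ is algebraically closed and $\beta$ is transcendental over $C_1$, it has the same group over $C_1(\beta)=F_1$. Thus (\ref{eqn:secondroot}) contradicts Lemma \ref{lemma:galois}(i).
\end{proof}

To state the main result, put
\[
\kappa(d,m)=\max\bigl\{d-2,\ d^{\lfloor (m-1)/2\rfloor}-1\bigr\}.
\]

\begin{theorem}\label{thm:main}
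Let $R$ be a retraction rule for $m$ equations of degree at most $d$ in $n>m$ variables, given by a formula of degree $k$.
\begin{enumerate}
    \item[(a)] If $R$ is continuous and local, the formula is bounded, and $\kappa(d,m)\ge5$, then $k\ge\kappa(d,m)$.
    \item[(b)] If $R$ is continuous and straight, the formula is bounded, and $d\ge7$, then $k\ge d-2$.
    \item[(c)] If $R$ is invertible in degree $k$ and $\kappa(d,m)\ge5$, then $k\ge\kappa(d,m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin by writing the two families as systems $g_{b,c,s}$, with $b,c,s$ now real. For the bound $d-2$, use the equation $f=0$ of family (I) with $N=d-1$. For the other bound, put $j=\lfloor(m-1)/2\rfloor$ and use family (II) with $N=d^j$. Set $X_0=x$ and $Y_0=y$, and impose the $2j+1$ equations
\begin{gather*}
    X_i-X_{i-1}^d=0,\qquad Y_i-Y_{i-1}^d=0\qquad(1\le i\le j),\\
    (y+by^2+cY_j)(1+bx+cX_j)-sx^2=0.
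\end{gather*}
If $d=2$, write $Y_1$ for $y^2$ in the last one. Then all degrees are at most $d$. In both cases, reach $m$ equations by adding new variables and setting them to zero. Then add $n-m-1$ free variables $z$.

List $(x,z)$ first among the coordinates. The linear part of $g_{b,c,s}$ at the origin is then $g^0$. Replacing $g(\cdot)$ by $\lambda^{-1}g(\lambda\,\cdot)$ for a small fixed $\lambda$ moves these systems as close to $g^0$ as we like. After this change of scale, we may assume that $R(g_{b,c,s},0,v)$ is defined for $|b|,|c|,|s|\le1$ and all $v$ in a fixed ball. Its coordinates $(x,y)$ satisfy (\ref{eqn:curve}). In each part it remains to derive a contradiction from $N-1\ge5$ and $N-1>k$.

\textit{Parts (a) and (b).} Let $v=te_1$ point along the $x$-axis. We claim that for $s=0$ and $(b,c,t)$ in some open set $U$, the coordinates $(x,y)$ of the output are $(\rho(t),0)$, where $\rho$ does not depend on $b,c$ and $\rho'$ has no zero.

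In part (b) only family (I) is needed. Its zero set for $s=0$ contains the $x$-axis, so $\rho(t)=t$. In part (a), observe that $Q(0,0)=1$. So $g_{b,c,0}$ and $g_{0,0,0}$ have the same zero set near the origin. The sets
\[
\{(b,c):\ R(g_{b,c,0},0,te_1)=R(g_{0,0,0},0,te_1)\text{ for all }|t|\le1/i\}
\]
are closed by continuity, and as $i\to\infty$ they exhaust the square by locality. By Baire's theorem one of them has an interior point. The output for $g_{0,0,0}$ has $y=0$, and its first coordinate $\rho$ satisfies $\rho'(0)=1$. This proves the claim.

Apply Lemma \ref{lemma:formulas}(iii) with $u=(b,c,t)$. We obtain a field $E$ that is $k$-elementary over $K(t)$, a point $q\in\Gamma(E)$ given by the output, and a $K$-embedding $\iota:E\to\Pu_s(\Lambda_0)$. By continuity of $R$, the point $\iota(q)$ specializes to $(\rho,0)$.

Let $L_0$ be the field of those elements of $\Lambda_0$ that depend on $t$ alone. It contains $t$ and $\rho$ and is closed under differentiation, and $b,c$ are independent over it. The field $\Lambda_0$ is $k$-elementary over $L_0(b,c)$. Lemma \ref{lemma:formulas}(i) therefore gives
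\[
\Lambda_0\subset\Lambda:=L(b,c)^{[k]},\qquad L=L_0(\theta),
\]
where $\theta$ is algebraically independent over $L_0(b,c)$.

The same lemma makes $E$ a finite extension of a rational function field $K(t,\theta')$, with $E\subset K(t,\theta')^{[k]}$. By normality, the Galois closure $E'$ of this extension also lies in $K(t,\theta')^{[k]}$. By Lemma \ref{lemma:galois}(ii), the map $\iota$ extends to $E'\to\Pu_s(\Lambda)$. Lemma \ref{lemma:abel} says that the points $\iota(\sigma q)$, for $\sigma$ in the Galois group, satisfy $\sum_\sigma\iota(\sigma q)^*\omega_j=0$ for all $j$. This contradicts Lemma \ref{lemma:obstruction}.

\textit{Part (c).} Now let $v$ range over the whole tangent space. By Lemma \ref{lemma:formulas}(ii), on some open set of $(b,c,s,v)$ the output lies in a field $E$ that is $k$-elementary over $K(v)$. As before, $E$ is finite over a rational function field $K(v,\theta')$, with Galois closure $E'\subset E^{[k]}$. The conjugates of the point $q=(x,y)\in\Gamma(E)$ satisfy the relations of Lemma \ref{lemma:abel}.

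The output determines $v$, and all its coordinates are algebraic over $K(x,z)$. An injective analytic map has full rank somewhere. So after shrinking, $(b,c,s,x,z)$ is another coordinate system. The field $F=K(x,y,z)$ is closed under its partial derivatives, and is a purely transcendental extension of the function field of $\Gamma$. The inverse formula places $v$, and hence $E$, in a field that is $k$-elementary over $F$. By Lemma \ref{lemma:formulas}(i),
\begin{equation}\label{eqn:inverse}
    E'\subset F(\theta)^{[k]}
\end{equation}
for some $\theta$ algebraically independent over $F$.

Put $L=\C(x,z,\theta)$. By Hensel's lemma, equation (\ref{eqn:curve}) has a solution $y\in s\,\C(b,c,x)[[s]]$. This defines a $K$-embedding $F(\theta)\to L(b,c)((s))$ under which $q$ specializes to $(x,0)$. By (\ref{eqn:inverse}) and Lemma \ref{lemma:galois}(ii), an extension of it sends $E'$ into $\Pu_s(L(b,c)^{[k]})$. This contradicts Lemma \ref{lemma:obstruction} with $\rho=x$.
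\end{proof}

Together with Example \ref{example:orthographic}, the theorem shows that for hypersurfaces of degree $d\ge7$ the least possible degree in each of the three classes is $d-2$, $d-1$ or $d$. Taking $k=1$, or using Example \ref{example:matrices}, we obtain the following.

\begin{corollary}\label{cor:matrices}
No continuous local retraction rule for hypersurfaces of degree $d\ge7$, or for systems of $m\ge7$ quadrics, is expressible by radicals. If such a rule for $m\ge7$ quadrics is built from arithmetic, case distinctions, radicals, and finitely many eigenvalue or singular value decompositions, then one of the decomposed matrices has size at least $2^{\lfloor(m-1)/2\rfloor}-1$.
\end{corollary}

For a curve cut out by $41$ quadrics in $\R^{42}$, this matrix has more than a million rows.

\section{General Hypersurfaces: Invertible Retractions}\label{section:generic}

Theorem \ref{thm:main} tests a formula on special equations. One might hope for a formula that fails on those but works for most others. For invertible formulas on hypersurfaces of high degree, we now exclude this as well. A general hypersurface of dimension at least two has no regular $1$-forms, so we use forms of top degree and take one residue for each dimension.

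\begin{theorem}\label{thm:generic}
Let $m=1$, $n\ge2$ and $d\ge n+5$. Let $R$ and $R^-$ be formulas of degree $k$ such that
\[
g(R(g,p,v))=0\qquad\text{and}\qquad R^-(g,p,R(g,p,v))=v
\]
on some nonempty open set of inputs. Then $k\ge d-n$.
\end{theorem}

\begin{proof}
Put $e=n-1$ and $N=d-1$. Suppose that $k<d-n=N-e$, and note that $N-e\ge5$.

\textit{A relation among points.} Use coordinates centered at $p$. Let $K$ be the rational function field over $\C$ in $p$ and the nonconstant coefficients of $g$. Let $X\subset\PP^n_K$ be the smooth hypersurface $g=0$. The field $K(v)$ is purely transcendental of degree $e$ over $K$.

We argue as in Theorem \ref{thm:main}(c). After shrinking, the output $q$ lies in a $k$-elementary extension of $K(v)$, and so in a finite Galois extension of a rational function field $K(v,\theta')$ inside $K(v,\theta')^{[k]}$. By injectivity, $K(q)$ is the function field $K(X)$. By the inverse formula, the conjugates $q_1=q,q_2,\dots,q_r$ all lie in $X(K(X)(\theta)^{[k]})$, for some $\theta$ independent over $K(X)$. Lemma \ref{lemma:abel} gives
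\begin{equation}\label{eqn:toprelation}
    \sum_i q_i^*\omega=0\qquad\text{for every regular $e$-form $\omega$ on $X$.}
\end{equation}

\textit{A configuration of hyperplanes.} Take indeterminates $a_1,\dots,a_N$. In homogeneous coordinates, put
\[
\ell_j=x_0+a_jx_1+\dots+a_j^nx_n .
\]
Let $h$ be the form of degree $d$ that vanishes at $(1:0:\dots:0)$ and otherwise has indeterminate coefficients. Let $B$ be the field generated over $\C$ by $p$, the coefficients of $h$, and the symmetric functions of the $a_j$. For $0\le\alpha\le e$, define
\[
H_\alpha=\{x_n=\ell_1=\dots=\ell_\alpha=0\}\cong\PP^{e-\alpha},
\]
and let $F_\alpha$ be the function field of $H_\alpha$ over $B(a_1,\dots,a_\alpha,\theta)$. We set $H_{-1}=\PP^n$.

The Galois group of $a_{\alpha+1},\dots,a_N$ over $F_\alpha$ is $S_{N-\alpha}$. By Lemma \ref{lemma:galois}(i) it remains transitive over $F_\alpha^{[k]}$. It follows that
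\begin{equation}\label{eqn:avoid}
    \text{none of }\ell_{\alpha+1},\dots,\ell_N\text{ vanishes at a point of }H_{\alpha-1}(F_\alpha^{[k]}).
\end{equation}
Indeed, if one of them vanished at such a point, all of them would. The nonzero polynomial $x_0+x_1a+\dots+x_na^n$ would then have at least $N-1>n$ roots.

On $H_\alpha$ consider the form
\[
\eta_\alpha=\bigwedge_{j=\alpha+1}^{e}d\log(\ell_j/\ell_n),\qquad\text{with }\eta_e=1 .
\]
We prove by induction on $\alpha$ that there are finitely many points $y_i\in H_\alpha(F_\alpha^{[k]})$, of which $y_1$ is the generic point, and positive rational numbers $w_i$, such that
\begin{equation}\label{eqn:induction}
    \sum_i w_i\,y_i^*\eta_\alpha=0\qquad\text{in }\Omega^{e-\alpha}_{\overline{F_\alpha}/\overline B}.
\end{equation}
The pullbacks are defined because of (\ref{eqn:avoid}). For $\alpha=e$ the relation reads $\sum_i w_i=0$, which is the desired contradiction.

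\textit{The case $\alpha=0$.} Substitute
\[
g=x_n\ell_1\cdots\ell_N+s\,h .
\]
The nonconstant coefficients remain algebraically independent, so this embeds $K$ in $B(s)$. Solving for $x_n$ by Hensel's lemma embeds $K(X)(\theta)$ in $F_0((s))$, in such a way that $q_1$ specializes to the generic point of $H_0$. By Lemma \ref{lemma:galois}(ii), all $q_i$ become points over $\Pu_s(F_0^{[k]})$. By (\ref{eqn:avoid}), their specializations $y_i$ lie on $H_0$ and are smooth points of the special fiber.

For each monomial $\varphi$ of degree $d-n-1=N-n$, the residue of $\varphi\,\Omega/g$ is a regular $e$-form on $X$. Here $\Omega$ is the standard homogeneous volume form of $\PP^n$. The residue is a regular relative form near the smooth points of the special fiber, and on $H_0$ it equals $\pm\varphi\,\Omega_{H_0}/(\ell_1\cdots\ell_N)$. Evaluate (\ref{eqn:toprelation}) on any $e$ derivations of $\overline{F_0}$ over $\overline B$, acting on coefficients, and set $s=0$. This gives the same relations for the $y_i$ and the restricted forms. They remain true for linear combinations of monomials with coefficients in $\overline B$. For $\varphi=\ell_{n+1}\cdots\ell_N$, the restricted form is $\pm\Omega_{H_0}/(\ell_1\cdots\ell_n)$, a nonzero constant multiple of $\eta_0$. So (\ref{eqn:induction}) holds with all $w_i=1$.

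\textit{From $\alpha-1$ to $\alpha$.} Expansion along the hyperplane $H_\alpha\subset H_{\alpha-1}$ embeds $F_{\alpha-1}$ in $F_\alpha((\tau))$. Under this embedding $y_1$ specializes to the generic point of $H_\alpha$. Since $F_{\alpha-1}$ is purely transcendental over $B(a_1,\dots,a_{\alpha-1})$, we can extend the embedding to $\overline{F_{\alpha-1}}\to\Pu_\tau(\overline{F_\alpha})$ so that it fixes $\overline B$. By Lemma \ref{lemma:galois}(ii), each $y_i$ specializes to a point $\bar y_i\in H_{\alpha-1}(F_\alpha^{[k]})$.

By (\ref{eqn:avoid}), the series $(\ell_j/\ell_n)(y_i)$ has order zero for $j>\alpha$. The series $(\ell_\alpha/\ell_n)(y_i)$ is nonzero and has some order $o_i\ge0$. We have $o_i>0$ exactly when $\bar y_i\in H_\alpha$, and in particular $o_1>0$. Evaluate the relation for $\alpha-1$ on $\tau\,\partial/\partial\tau$ and on $e-\alpha$ derivations of $\overline{F_\alpha}$ over $\overline B$, and set $\tau=0$. In the $i$th determinant, the row belonging to $\tau\,\partial/\partial\tau$ becomes $(o_i,0,\dots,0)$, and the other rows have finite limits. We obtain
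\[
\sum_{o_i>0}w_io_i\,\bar y_i^*\eta_\alpha=0 .
\]
This is (\ref{eqn:induction}) for $\alpha$.
\end{proof}

\begin{remark}
The proof uses neither continuity nor boundedness, nor even the first-order condition in Definition \ref{def:rule}. It shows that the general hypersurface of degree $d\ge n+5$ has no chart that is expressible in both directions by radicals and elementary functions of the coefficients and a known point. For curves, Zariski's theorem \cite{Zariski} allows only a rational inverse. In exchange, it allows arbitrary constants chosen for the individual curve, so neither statement contains the other.
\end{remark}

\section{Statistics: Retractions on Algebraic Models}\label{section:statistics}

Definition \ref{def:rule} does not involve a metric, so the results also apply to statistical models. Identify the affine hull of the probability simplex $\Delta_n\subset\R^{n+1}$ with $\R^n$, placing the uniform distribution at the origin. A system $g$ then defines the model $\M=g^{-1}(0)\cap\Delta_n$. The maximum likelihood retraction of \cite[Thm.~3]{HH} sends a small tangent vector $v$ to the point $q\in\M$ that maximizes
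\[
\sum_i u_i\log q_i,\qquad u_i=p_i+v_i+\frac{v_i^2}{4p_i}.
\]

\begin{corollary}
Let $\kappa(d,m)\ge5$, and consider the models defined by $m$ equations of degree at most $d$ near $g^0$. Every bounded formula for their maximum likelihood retraction, or for the exponential map of their Fisher metric, has degree at least $\kappa(d,m)$.
\end{corollary}

\begin{proof}
For $v=0$, the point $p$ is critical for the log-likelihood on the whole simplex. The Hessian on $T_p\M$ is minus the Fisher metric, so it is nondegenerate. By the implicit function theorem, the nearby critical point is analytic in $(g,p,v)$, and for small $v$ it is determined by $\M$ near $p$. The exponential map has the same properties, since it solves an analytic differential equation. Both rules are therefore continuous and local, and Theorem \ref{thm:main}(a) applies.
\end{proof}

Changing the data curve $u$, the divergence or the metric cannot lower this bound, as long as the resulting rule is continuous and local.

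\section{Limitations and Open Questions}\label{section:questions}

We have not ruled out every retraction formula. A formula that satisfies none of the hypotheses of Theorems \ref{thm:main} and \ref{thm:generic} is not covered. A formula in radicals of this kind would parametrize general plane curves of high degree by radicals, which is the type of problem addressed by Zariski's conjecture. The proof of Theorem \ref{thm:main}(a) does show what a continuous one would have to do for $d\ge7$. Even on a straight line, its step would have to depend on distant components of the zero set.

For hypersurfaces, radicals suffice when $d\le4$ by Example \ref{example:orthographic}, and we leave $d=5,6$ undecided. The condition $N-1>k$ in Lemma \ref{lemma:obstruction} cannot be relaxed. In family (I), the line through $p$ and a general point $q_1$ meets $\Gamma$ in $N-1$ further points, and together with $q_1$ they satisfy Abel's relations. For systems, our lower bound is about the square root of the B\'ezout number $d^m$, and it would be interesting to know the true exponent.

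Finally, the theorems say nothing against formulas designed for one particular manifold, and nothing against approximation. They show that, in the classes considered here, a general-purpose retraction must either be computed by a limiting process such as that of \cite{HH}, or solve an equation whose degree grows exponentially with the number of constraints.

\end{document}
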